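# Clustering an Aging Stream Is as Easy as Summing It

Claude

*Autonomous unpublished manuscript*

## Abstract

Braverman, Lang, Levin and Monemizadeh [6] showed that $k$-median on sliding windows can be approximated in polylogarithmic space when costs are polynomially bounded, and that it needs linear space otherwise. Insertion-only streams require no such bound. So the way a stream forgets its past decides whether it can be clustered in small space, but this has been understood for only a few ways of forgetting.

We answer the question for all of them. Let an arbitrary rule give weight $G(t,s)$ at time $t$ to a point that arrived at time $s$. Let the aspect ratio be at most $\Delta$, which may be anything from polynomial to infinite. We define a parameter $\tau$ of $G$ and $\Delta$, the *turnover*, that involves no geometry. In every metric space, an $\epsilon$-coreset for $k$-median or $k$-means can be maintained with $\tilde O(k\tau\min\{k,\tau\})$ points. Every constant-factor approximation needs $\Omega(k\tau)$ bits, even on the line and with $O(k)$ centers. Each bound is tight for some rules, up to logarithmic factors.

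It follows that clustering is possible in $k\cdot\mathrm{polylog}$ space exactly when a weighted sum of positive numbers can be approximated in polylogarithmic space. We also compute the turnover of every log-convex and every log-concave decay function, the latter up to a logarithmic factor.

## 1 Introduction

A clustering of a data stream is usually meant to describe the present, so old observations should count for less than new ones. The sliding window model discards a point once it reaches a fixed age. Time-decay models reduce its weight gradually, for instance polynomially or exponentially in its age [10].

Without any aging, metric $k$-median has a constant-factor approximation that stores $k\cdot\mathrm{polylog}(n)$ points [9]. Babcock, Datar, Motwani and O'Callaghan [1] asked whether the same is true on sliding windows. Braverman, Lang, Levin and Monemizadeh [6] gave a two-sided answer. Polylogarithmic space suffices, with $2k$ centers, if the optimal cost is at most polynomial in units of the smallest distance. Without that assumption, a reduction from counting shows that even 2-median on the line needs space linear in the window.

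Thus some ways of forgetting permit clustering with no assumption on the data, and others do not. The lower bound of [6] uses the sharp edge of the window, so one might hope that any gradual decay avoids it. One might also expect geometry to create obstacles that counting does not reveal. This suggests the following question.

> *Under which aging rules can a stream be clustered in small space, and is counting the only obstacle?*

### 1.1 Our Contribution

We attach a number $\tau=\tau_\Delta(G)$, the turnover, to an aging rule $G$ and an aspect ratio bound $\Delta$. Roughly, it is the largest number of past items that can each dominate a weighted sum at some future time. We prove the following for $k$-median, $k$-means and every fixed power $z\ge1$ of the distance.

- One algorithm, which is told neither $\tau$ nor $\Delta$, maintains an $\epsilon$-coreset of $\tilde O(k\tau\min\{k,\tau\})$ points in any metric space (Theorem 7). The hidden factors do not depend on $\Delta$ or on the range of $G$.
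- For every rule, a constant-factor approximation with $O(k)$ centers needs $\Omega(k\tau)$ bits (Theorem 12).
- The factor $\min\{k,\tau\}$ between these bounds is necessary for $k$-median under some rules (Theorem 14), and unnecessary under others.

For constant $k\ge2$, the space complexity is therefore $\tilde\Theta(\tau)$ under every rule. When $\tau$ is polylogarithmic, it is $\tilde\Theta(k)$ for every $k$. In particular, the reduction in [6] has a converse: whenever sums can be approximated in polylogarithmic space, so can clusterings (Corollary 13). When $k$ and $\tau$ are both large, we do not determine where an individual rule lies between the two bounds.

Table 1 lists turnovers of common decays. Gradual decay does not in general avoid the lower bound. Among the decays $e^{-a^\gamma}$ with $0<\gamma\le2$, only $\gamma=1$ permits polylogarithmic space. On the other hand, a sharp edge is harmless if expired points keep a weight of $2^{-\mathrm{polylog}(n)}$.

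| Weight at age $a$ | Turnover for $\Delta=\infty$ |
|---|---|
| constant or exponential | $1$ |
| $(1+a)^{-\gamma}$ | $\Theta(\log n)$ |
| $1$ for $a<W$, then $\eta$ | at most $1+\ln(1/\eta)$ |
| $e^{-a^\gamma}$ with $0<\gamma<1$ | $\Theta(n^{\gamma/2})$ |
| $e^{-a^\gamma}$ with $1<\gamma\le2$ | $\tilde\Theta(n^{\gamma/2})$ |
| $e^{-(a/W)^2}$ | $\tilde\Theta(n/W)$ |
| $1$ for $a<W$, then $0$ | $\Theta(W)$ |

*Table 1: Turnover over a time horizon $n$, for constant $\gamma>0$ and $1\le W\le n/2$. Up to polylogarithmic factors, the turnover equals the space complexity of 2-median.*

The main technical step replaces the geometry by a short list of reweightings of the input. The importance of a point to all clusterings at all future times is controlled by its share in these reweighted sums. Only $O(\log n)$ levels of a hierarchical partition are needed, however many distance scales the input has.

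### 1.2 Related Work

On sliding windows, the result of [6] was improved to exactly $k$ centers [7], to space nearly linear in $k$ [3], and to $(1+\epsilon)$-approximation [13]. Woodruff, Zhong and Zhou [22] obtained coresets of near-optimal size up to factors polylogarithmic in $n$ and $\Delta$. All these results need a bounded range of distances or costs. In insertion-only Euclidean streams, the number of stored words can be independent of both $n$ and $\Delta$ [21].

Cohen and Strauss [10] studied sums under general decay. They observed that a nonincreasing decay is a mixture of windows. For such decays with polynomial $\Delta$, existing window techniques already give polylogarithmic space. Our upper bound is new when $\Delta$ is large or the rule is not monotone.

The closest work on decayed clustering is by Braverman, Lang, Ullah and Zhou [8]. They give coresets for polynomial decay. For exponential decay with half-life $h$, they give a constant approximation in $O(k\log(h\Delta)+h)$ space. Exponential decay can also be treated as a fixed weighting of the input [12]. We know of no earlier classification of decay functions for clustering.

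We use several known tools. The turnover is a total sensitivity in the sense of Langberg and Schulman [18], maximized over input weights. For zero-one matrices it is akin to the chain length that governs weighted sparsification [4]. Heavy cells come from the dynamic-stream algorithms of [15, 5], and heavy paths from Sleator and Tarjan [20]. Analyzing a sample by moving points to the centers of a rough solution follows [14, 11]. We also use the metric Ramsey theorem of Mendel and Naor [19] and merge-and-reduce [2, 16].

**Outline.** Section 2 defines the model and the turnover. Section 3 gives the algorithm and Section 4 the lower bounds. Section 5 evaluates the turnover of log-convex and log-concave decays.

## 2 Preliminaries

### 2.1 Clustering Under an Aging Rule

Time takes the values $0,\dots,n$, where $n$ is sufficiently large. An *aging rule* is a function $G(t,s)\ge0$, defined for $s\le t$ and not identically zero. A *decay* is a rule of the form $G(t,s)=g(t-s)$. The window of length $W$ is the decay with $g(a)=1$ for $a<W$ and $g(a)=0$ otherwise.

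Let $(X,d)$ be a finite metric space whose nonzero distances lie in $[1,\Delta]$, where $n^3\le\Delta\le\infty$. The value $\Delta=\infty$ means that no bound is assumed. A stream is a sequence, fixed in advance, of at most $n^2$ *items* $(p_i,s_i)$ with $p_i\in X$ and nondecreasing timestamps $s_i$. A time step may carry several items or none.

Fix a constant $z\ge1$ and an integer $k\le n$. For a set $I$ of items with weights $\omega_i$, and a nonempty $C\subseteq X$, let
$$\mathrm{COST}_t(I,C)=\sum_{i\in I:\ s_i\le t}\omega_i\,G(t,s_i)\,d(p_i,C)^z .$$
Stream items have weight 1. The cases $z=1$ and $z=2$ are $k$-median and $k$-means.

**Definition 1.** An *$(\alpha,\beta)$-approximation* at time $t$ is a set of at most $\beta k$ centers whose cost is at most $\alpha$ times that of the best $k$ centers. An *$\epsilon$-coreset* at time $t$ is a weighted subset of the items that preserves the cost of every set of at most $k$ centers within a factor $1\pm\epsilon$.

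Space is the memory kept between operations. Evaluating $G$, or the distance between two stored points, is free. The notation $\tilde O$ hides factors polynomial in $1/\epsilon$ and $\log(n|X|)$.

### 2.2 Turnover

**Definition 2 (Turnover).** For a time $T$ and a nonnegative vector $w=(w_0,\dots,w_T)$, let
$$\sigma_T(w)=\sum_{s\le T}\ \max_{t\ge T}\ \frac{w_s\,G(t,s)}{\sum_{s'\le T}w_{s'}\,G(t,s')},$$
where $0/0=0$. The *turnover* $\tau=\tau_\Delta(G)$ is the supremum of $\sigma_T(w)$ over all $T$ and all $w$ whose nonzero entries lie in $[1,\Delta]$.

Clearly $1\le\tau\le n+1$. Under exponential decay the fractions do not depend on $t$, so $\tau=1$.

**Lemma 3.**

1. *If the nonzero entries of $w$ are within a factor $\Delta^c$ of each other, for an integer $c\ge1$, then $\sigma_T(w)\le c\tau$.*
2. *Suppose $G(t,s)$ is nondecreasing in $s$. Then $\tau_\Delta\le1+\ln((n+1)\Delta)$. If also $G(t,0)\ge\eta\,G(t,t)$ for all $t$, then $\tau_\infty\le1+\ln(1/\eta)$.*
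3. *The window of length $W\le n/2$ has turnover $\Theta(\min\{W,\log\Delta\})$.*

*Proof.* (1) The function $\sigma_T$ is subadditive and invariant under scaling. Split $w$ into $c$ vectors according to magnitude.

(2) Let $P_s=w_s+\dots+w_T$. Under the condition on $\eta$, the term of $s$ is at most $w_s/\max\{P_s,\eta P_0\}$. These terms sum to at most
$$\int_0^{P_0}\frac{dx}{\max\{x,\eta P_0\}}=1+\ln(1/\eta).$$
For finite $\Delta$, we have $P_s\ge P_0/((n+1)\Delta)$ whenever $w_s>0$. So the same calculation applies with $\eta=1/((n+1)\Delta)$.

(3) At most $W$ terms of $\sigma_T$ are nonzero, and together with (2) this gives the upper bound. For the lower bound, use geometric weights as in [6]. Take $T=\min\{W,\lfloor\log_2\Delta\rfloor\}-1$ and $w_s=2^{T-s}$. At time $s+W-1$, the fraction of $s$ is at least $1/2$. ∎

The next lemma justifies the informal description of the turnover.

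**Lemma 4.** *For every $A\ge1$ there are a time $T$, a set $S\subseteq\{0,\dots,T\}$ with $|S|\ge\tau/(72A)$, numbers $v_s\in[1,\sqrt\Delta]$ and times $t_s\ge T$ such that*
$$v_s\,G(t_s,s)>A\sum_{s'\in S\setminus\{s\}}v_{s'}\,G(t_s,s')\qquad\text{for all } s\in S.$$

*Proof.* Choose $T$ and $w$ with $\sigma_T(w)\ge\tau/2$. Let $f_s$ be the term of $s$, let $t_s$ attain it, and let $Z_s$ be the denominator at time $t_s$. Discard every $s$ with $f_s<1/(4n+4)$. The remaining terms sum to at least $\tau/4$.

Keep each remaining $s$ independently with probability $f_s/(3A)$, and set $v_s=w_s/f_s$. Then $v_sG(t_s,s)=Z_s>0$. The sum of $v_{s'}G(t_s,s')$ over the other kept timestamps has expectation at most $Z_s/(3A)$. By Markov's inequality, a kept $s$ satisfies the required inequality with probability at least $2/3$.

Hence some outcome has at least $\tau/(18A)$ such timestamps, and we discard all others. The numbers $v_s$ lie in $[1,\Delta^2]$. A quarter of them are therefore within a factor $\sqrt\Delta$ of each other. Keep these and rescale. ∎

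### 2.3 Shallow Partitions

**Theorem 5 (Mendel and Naor [19]).** *For every $\gamma\in(0,1)$, every $m$-point metric space has a subset of at least $m^{1-\gamma}$ points that embeds into an ultrametric with distortion $O(1/\gamma)$.*

Apply this repeatedly with $\gamma=1/\log_2m$. Any set of at most $n^2$ points then splits into $O(\log n)$ *classes*. Each class $Y$ carries an ultrametric $\rho$ with
$$d\le\rho\le\kappa d,\qquad\kappa=O(\log n).$$
For a nonempty proper subset $U\subset Y$, let $H(U)=\rho(U,Y\setminus U)$.

**Lemma 6.** *There are partitions $\mathcal U_0,\dots,\mathcal U_L$ of $Y$, with $L\le\log_2|Y|$, such that $\mathcal U_0=\{Y\}$, each partition refines the previous one, and $\mathcal U_L$ consists of singletons. Each part $U$ has a point $c(U)\in U$, and the following hold.*

1. *If $U\in\mathcal U_j$ with $j\ge1$, then the $\rho$-diameter of $U$ is at most $H(U)$.*
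2. *If $U\in\mathcal U_j$, $V\in\mathcal U_{j+1}$ and $p\in V\subseteq U$, then $\rho(p,c(U))\le H(V)$.*

*Proof.* Represent $\rho$ by a rooted tree with leaf set $Y$ in which every internal node has at least two children. Labels increase towards the root, and $\rho(p,p')$ is the label of the lowest common ancestor of $p$ and $p'$. Every part will be the leaf set of a subtree. For such a set $U\ne Y$, the value $H(U)$ is the label of the subtree's parent. This gives (1).

To refine $U$, walk down from its root, always moving to a child with the most leaves. Let $c(U)$ be the leaf reached. Split $U$ into $\{c(U)\}$ and the subtrees hanging off the walk. Each hanging subtree has at most $|U|/2$ leaves, which bounds $L$. If $p$ lies in a hanging subtree $V$, then the lowest common ancestor of $p$ and $c(U)$ is the parent of $V$. This gives (2). ∎

We call the parts of $\mathcal U_j$ the *cells of level $j$*, and we call $Y$ the *root*. Cells of different levels are regarded as distinct.

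## 3 A Coreset Algorithm for Every Aging Rule

Our main result is the following.

**Theorem 7.** *Let $G$ be any aging rule, let $\tau=\tau_\Delta(G)$, and let $0<\epsilon<1/2$. Algorithm 1 stores $\tilde O(k\tau\min\{k,\tau\})$ points, each with $O(\log n)$ additional bits. With probability at least $1-1/n$, its output is an $\epsilon$-coreset at every time.*

Minimizing the coreset cost over $X$ gives a $(1+O(\epsilon),1)$-approximation. If the ambient space is infinite or unknown, take $X$ to be the set of stream points and choose the centers among the stored points. This loses a factor of at most $2^z$.

**Algorithm 1** AGING-CORESET

*Update process, when an item arrives at time $T$:*

1. Put the item, with weight 1, into a new bucket of rank 0.
2. While two buckets $I$ and $I'$ have the same rank $r$, replace them by the bucket REDUCE$(I\cup I',T)$ of rank $r+1$.

*REDUCE$(I,T)$:*

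1. Split the locations of $I$ into classes as in Section 2.3. Perform steps 2 to 5 on the items of each class, and return the union of the results.
2. Build the cells of Lemma 6 and the tests described below. Let $\mathrm{score}_i$ be the sum of the shares of item $i$ over all tests.
3. Let $\pi_i$ be $\min\{1,\lambda\cdot\mathrm{score}_i\}$, rounded up to a power of two if it is nonzero.
4. Keep each item independently with probability $\pi_i$, and divide its weight by $\pi_i$.
5. Redo step 4 if more than $3\sum_i\pi_i$ items were kept or the total weight has more than tripled.

*Output process:* Return the union of the buckets.

**Overview of Algorithm 1.** The parameter $\lambda=\tilde O(1)$ is fixed in Lemma 11. Consider one class $Y$ in one call of REDUCE. A *test* is a function $a:Y\to\{0\}\cup[1,(\kappa\Delta)^z]$. The *share* of item $i$ in this test is
$$\mathrm{share}_i(a)=\max_{t\ge T}\frac{\omega_i\,a(p_i)\,G(t,s_i)}{\sum_{i'}\omega_{i'}\,a(p_{i'})\,G(t,s_{i'})},$$
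where $i'$ ranges over the items of the class.

For a time $t\ge T$, which we omit from the notation, let $\mu_i=\omega_iG(t,s_i)$. Write $\mu(U)$ for the sum of $\mu_i$ over the items in $U$. Define
$$\Phi=\min_{C\subseteq Y,\ |C|\le k}\ \sum_i\mu_i\,\rho(p_i,C)^z,\qquad b(U)=\frac{\Phi}{k\,H(U)^z},\qquad b(Y)=0 .$$
A cell $U$ is *heavy* at time $t$ if it is the root or $\mu(U)>b(U)$. Otherwise it is *light*. Let $\mathcal O^*$ be the family of cells that are heavy at some time $t\ge T$.

Any family $\mathcal O$ of cells that contains the root defines a clustering. Each item starts at the root and moves to the cell of the next level that contains it, for as long as that cell belongs to $\mathcal O$. The items that stop at $U$ form the *cluster* $K_U$, whose *anchor* is $c(U)$.

Let $q=1/(8k)$. There are three types of tests.

- **Type I.** For each level $1\le j\le L$, repeat the following $\Theta(k\log n)$ times. Select each cell of level $j$ independently with probability $q$. Let $a=H(U)^z$ on each selected cell $U$, and $a=0$ elsewhere.
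- **Type II.** For each level $0\le j<L$, repeat the following $\Theta(k^2\log n)$ times. Draw a test of type I at level $j$, using $a\equiv1$ if $j=0$. Select each cell of level $j+1$ independently with probability $q$, and set $a$ to zero outside these cells.
- **Type III.** Take the indicator function of each cluster defined by $\mathcal O^*$.

The algorithm uses type I together with whichever of types II and III has fewer tests. If $|Y|=1$, it uses type III. Type I controls the distances from items to their anchors, and the other type controls the masses of the clusters.

**Analysis.** By step 5, a bucket of rank $r$ has total weight at most $6^r$. Since $2^r\le n^2$, every call of REDUCE receives weights $\omega_i\ge1$ that sum to at most $n^6$. We begin with the heavy cells at a single time.

**Lemma 8.** *At any time, each level has at most $2k$ heavy cells. Every family of pairwise disjoint light cells satisfies $\sum_U\mu(U)H(U)^z\le2\Phi$.*

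*Proof.* Let $C^*$ attain $\Phi$. If a cell $U$ misses $C^*$, then all its points are at $\rho$-distance at least $H(U)$ from $C^*$. So the values $\mu(U)H(U)^z$ of disjoint cells missing $C^*$ sum to at most $\Phi$, and at most $k$ such cells are heavy. At most $k$ disjoint cells meet $C^*$, and each light one among them contributes at most $\Phi/k$. ∎

Say that a type I test *isolates* the cell $U$ at time $t$ if $U$ is selected and the other selected cells satisfy $\sum_{U'}\mu(U')H(U')^z\le\Phi/k$. In that case every item $i$ in $U$ satisfies
$$\mu_i\le\big(\mu(U)+b(U)\big)\,\mathrm{share}_i(a).\tag{1}$$

**Lemma 9.** *For every time $t\ge T$ and every cell $U$ of level $j\ge1$, a random type I test at level $j$ isolates $U$ with probability at least $q/2$. Moreover,*
$$\sum_i\mathrm{score}_i=O(k\tau\min\{k,\tau\}\log^2n).$$

*Proof.* By Lemma 8, some heavy cell other than $U$ is selected with probability at most $2kq=1/4$. The selected light cells other than $U$ have expected total at most $2q\Phi=\Phi/(4k)$. This total therefore exceeds $\Phi/k$ with probability at most $1/4$. Both events are independent of the selection of $U$, which proves the first claim.

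For any test $a$, put $w_s=\sum_{i:\,s_i=s}\omega_i\,a(p_i)$. The nonzero entries of $w$ lie in $[1,n^6(\kappa\Delta)^z]$. Lemma 3(1) gives
$$\sum_i\mathrm{share}_i(a)=\sigma_T(w)=O(\tau).\tag{2}$$

Now let $U\in\mathcal O^*$ have level $j\ge1$, and fix a time at which $U$ is heavy. If a test isolates $U$ at that time, then by (1) the shares of the items in $U$ sum to at least $1/2$. So in a random type I test at level $j$, their expected sum is at least $q/4$. Comparing with (2), each level has $O(k\tau)$ cells of $\mathcal O^*$.

The three types thus have $O(k\log^2n)$, $O(k^2\log^2n)$ and $O(k\tau\log n)$ tests respectively. The second claim follows from (2). ∎

To analyze time $t$, we choose a clustering according to the tests in use.

- If type II is used, let $\mathcal O$ be the family of cells heavy at time $t$, and put $m_U=\mu(K_U)+b(U)$.
- If type III is used, let $\mathcal O=\mathcal O^*$, and put $m_U=\mu(K_U)$.

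For $i\in K_U$, let $\delta_i=d(p_i,c(U))$. If $U$ has level $L$, then $\delta_i=0$. Otherwise let $V_i$ be the cell of the next level that contains $p_i$. This cell is outside $\mathcal O$, so it is light, and $\delta_i\le H(V_i)$ by Lemma 6(2). Distinct cells $V_i$ are disjoint, so Lemma 8 gives
$$\sum_i\mu_i\delta_i^z\le2\Phi.\tag{3}$$

**Lemma 10.** *With probability at least $1-n^{-5}$ over the tests, the following hold for every $t\ge T$, every cluster $K_U$ and every $i\in K_U$:*
$$\mu_i\delta_i^z\le\frac{2\Phi}{k}\,\mathrm{score}_i\qquad\text{and}\qquad\mu_i\le m_U\,\mathrm{score}_i .$$

*Proof.* There are polynomially many times and cells. By Lemma 9 and a union bound, we may assume that at every time, every cell other than the root is isolated by some type I test.

The first inequality is trivial if $\delta_i=0$. Otherwise apply (1) to the light cell $V_i$. This gives $\mu_i\le2b(V_i)\,\mathrm{score}_i$. Now multiply by $\delta_i^z\le H(V_i)^z$.

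If type III is used, the indicator of $K_U$ gives the second inequality. Suppose type II is used. If $U$ has level $L$, then $K_U$ contains all the items in $U$, and (1) suffices.

If $U$ has level $j<L$, consider a type II test at level $j$ with the following properties.

- Its first stage isolates $U$. This condition is empty when $j=0$.
- Its second stage selects $V_i$.
- Its second stage selects no heavy cell.

A random test has these properties with probability at least $(q/2)\cdot q\cdot(3/4)=\Omega(1/k^2)$. By another union bound, we may assume that such a test was drawn for every $t$ and $i$.

Inside $U$, this test is nonzero only on light cells of level $j+1$, and the items of these cells belong to $K_U$. Measured in units of $a(p_i)$, the denominator of the share at time $t$ is therefore at most $\mu(K_U)+b(U)=m_U$. ∎

Next we show that sampling by these scores preserves all costs.

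**Lemma 11.** *Assume the conclusion of Lemma 10, and let $0<\epsilon'<1$. For a suitable $\lambda=(\log(n|X|)/\epsilon')^{O(1)}$, the following holds with probability at least $1-n^{-5}$. One execution of step 4 preserves the cost of the class within a factor $1\pm\epsilon'$, for all $t\ge T$ and all $C\subseteq X$ with $|C|\le k$.*

*Proof.* Let $\chi_i=1/\pi_i$ if item $i$ is kept, and $\chi_i=0$ otherwise. We use the following consequence of Bernstein's inequality. Suppose that $\sum_i|y_i|\le M$, and that $|y_i|\le M\,\mathrm{score}_i/r$ for all $i$. Then for $0<\xi\le1$,
$$\Pr\Big[\,\Big|\sum_i(\chi_i-1)y_i\Big|>\xi M\Big]\le2e^{-\xi^2r\lambda/3}.\tag{4}$$
Indeed, each summand is at most $M/(r\lambda)$ in absolute value, and the total variance is at most $M^2/(r\lambda)$.

Fix $t$ and $C$. Let $F$ be the cost of $C$ on the class. Put $D_U=d(c(U),C)$ and $\Psi=\sum_Um_UD_U^z$, where the sum is over the nonempty clusters. We claim that
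$$\max\{\Phi,\Psi\}\le\Gamma F\qquad\text{for some }\Gamma=O(\log^{z+1}n).\tag{5}$$

Moving each center to its nearest point of $Y$ at most doubles its distance to any point of $Y$. Hence $\Phi\le(2\kappa)^zF$. By (3) and the triangle inequality,
$$\sum_U\mu(K_U)D_U^z\le2^z(F+2\Phi).$$
When type II is used, we must also bound $b(U)D_U^z$ for the heavy cells $U$ other than the root.

- If $D_U\le2H(U)$, this quantity is at most $2^z\Phi/k$.
- Otherwise, Lemma 6(1) shows that every point of $U$ is at distance at least $D_U/2$ from $C$. Since $b(U)<\mu(U)$, the quantity is at most $2^z$ times the cost of the items in $U$.

By Lemma 8, one level contributes at most $2^z(2\Phi+F)$. This proves (5).

Set $\theta=\epsilon'/(9\cdot2^z\Gamma)$ and $\xi=\epsilon'(\theta/2)^z/(6\Gamma)$. For $i\in K_U$, let $e_i=d(p_i,C)^z-D_U^z$. Call $i$ *inner* if $\delta_i\le\theta D_U$, and *outer* otherwise. Inner items have $|e_i|\le2^z\theta D_U^z$, and outer items have $|e_i|\le(2\delta_i/\theta)^z$. The error of the sample is
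$$\sum_UD_U^z\sum_{i\in K_U}(\chi_i-1)\mu_i\;+\sum_{i\text{ inner}}(\chi_i-1)\mu_ie_i\;+\sum_{i\text{ outer}}(\chi_i-1)\mu_ie_i .$$

Apply (4) to each cluster, with $y_i=\mu_i$, $M=m_U$ and $r=1$. These events do not depend on $C$. When all of them hold, the first term is at most $\xi\Psi$ in absolute value. Each cluster then has sampled mass at most $2m_U$, so the second term is at most $3\cdot2^z\theta\Psi$ in absolute value.

For the third term, apply (4) with $y_i=\mu_ie_i$, $M=2\Phi(2/\theta)^z$ and $r=k$. The hypotheses follow from (3) and Lemma 10. The failure probability is $2e^{-\xi^2k\lambda/3}$.

Taking $\lambda=\Theta(\xi^{-2}\log(n|X|))$ permits a union bound over all times, all clusters, and the at most $|X|^k$ center sets. By (5), the total error is then at most
$$\big(\xi+3\cdot2^z\theta+2\xi(2/\theta)^z\big)\,\Gamma F\le\epsilon'F .\qquad∎$$

*Proof of Theorem 7.* Take $\epsilon'=\epsilon/(8\log_2n)$. By Markov's inequality, step 5 accepts a sample with probability at least $1/3$. Conditioning on acceptance therefore at most triples the failure probability in Lemma 11. There are at most $n^2$ calls of REDUCE, each with $O(\log n)$ classes. So all of them succeed with probability at least $1-1/n$.

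A successful call at time $T$ preserves costs at every time $t\ge T$. Ranks are at most $2\log_2n$, so the accumulated error is within $1\pm\epsilon$.

There are $O(\log n)$ buckets. By step 5 and Lemma 9, each holds $\tilde O(k\tau\min\{k,\tau\})$ items. Every weight is a power of two that is at most $n^6$, so a weight and a timestamp take $O(\log n)$ bits. ∎

## 4 Lower Bounds

We first show that the turnover bounds the space from below under every rule.

**Theorem 12.** *Let $G$ be any aging rule, let $k\ge2$, and let $\alpha,\beta\ge1$ be constants. There is a set $X$ of polynomially many points on the line, with aspect ratio at most $\Delta$, for which the following holds. Any algorithm that, at each fixed time, returns an $(\alpha,\beta)$-approximation with probability at least $2/3$ uses $\Omega(k\,\tau_\Delta(G))$ bits.*

A point of this set takes $O(\log n)$ bits to store, so the bound is directly comparable with Theorem 7.

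We reduce from INDEX. Alice holds $N$ uniformly random bits and sends one message to Bob, who must output the bit at a uniformly random position. Success probability $2/3$ requires $\Omega(N)$ bits, even with public randomness [17].

*Proof of Theorem 12.* Let $m=\lfloor k/2\rfloor$, $B=\lceil30\beta\rceil+1$ and $A=20\alpha(4B)^z$. Take $T$, $S$, $v_s$ and $t_s$ from Lemma 4. Put $r_s=\lfloor v_s^{1/z}\rfloor$ and $R=\max_sr_s$.

The set $X$ consists of the *origins* $o_j=(j-1)(B+1)R$ for $j\in[m]$, and the *candidates* $o_j+r_sy$ for $s\in S$, $j\in[m]$ and $y\in[B]$. All of these are integers between $0$ and $m(B+1)\sqrt\Delta\le\Delta$. For fixed $s$, distinct candidates are at least $r_s$ apart.

Alice holds bits $x_{s,j}$ for $(s,j)\in S\times[m]$. For each pair $(s,j)$, the public randomness gives a uniformly random ordered pair of distinct values $y^0_{s,j},y^1_{s,j}\in[B]$. At time $s$, for each $j$, Alice inserts the candidate $o_j+r_sy$ whose value $y$ is selected by her bit $x_{s,j}$. The candidate given by the other value is the *decoy*. She sends the memory of the algorithm after time $T$.

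Bob, who holds $(s,j)$, advances the clock to $t_s$ and obtains at most $\beta k$ centers. Call a candidate of time $s$ *hit* if some center is at distance less than $r_s/2$ from it. At most $\beta k$ candidates are hit.

Consider the solution consisting of the $m$ origins and the $m$ points inserted at time $s$. Its cost is at most
$$mB^z\sum_{s'\ne s}v_{s'}G(t_s,s')<\frac{mB^z}{A}\,v_sG(t_s,s).$$
Each inserted point of time $s$ that is not hit costs at least $4^{-z}v_sG(t_s,s)$. A correct output therefore misses fewer than $m/20$ of these points. Since $j$ is uniform, the inserted point $(s,j)$ is hit with probability at least $\frac23\cdot\frac{19}{20}>0.6$.

Given the stream, each decoy is uniform among $B-1$ candidates and independent of the output. So the decoy of $(s,j)$ is hit with probability at most $\beta k/(m(B-1))\le0.1$.

If exactly one of his two candidates is hit, Bob outputs its bit. Otherwise he guesses at random. He succeeds with probability at least $\frac12+\frac12(0.6-0.1)=\frac34$. Hence the memory has $\Omega(m|S|)=\Omega(k\tau)$ bits. ∎

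For $k=2$, we may fill every empty time step with the origin, so the bound also holds when exactly one point arrives per step. With Lemma 3(3), this recovers the linear lower bound of [6] for constant $\alpha$, and extends it to algorithms that use extra centers.

We can now state the classification. In the problem SUM, each item carries a value $v_i\in[1,\Delta]$, and the algorithm must estimate $\sum_{s_i\le t}G(t,s_i)v_i$ within a factor 2. The estimate must be correct with probability $2/3$ at each fixed time.

**Corollary 13.** *Fix a rule $G$ and a bound $\Delta$ for each horizon $n$. Consider inputs from arbitrary sets of $\mathrm{poly}(n)$ values or points. The following are equivalent.*

1. *The turnover is at most $\mathrm{polylog}(n)$.*
2. *SUM can be solved in $\mathrm{polylog}(n)$ space.*
3. *2-median has an $(O(1),O(1))$-approximation in $\mathrm{polylog}(n)$ space.*
4. *For every $k$, every $\epsilon$ and every constant $z\ge1$, an $\epsilon$-coreset can be maintained in $k\cdot\mathrm{poly}(\epsilon^{-1}\log n)$ space.*

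*Proof.* Theorem 7 shows that (1) implies (4), and (4) clearly implies (3). Theorem 12 shows that (3) implies (1).

For (1) ⇒ (2), place each value $v$ at a leaf of a star, at distance $v$ from the hub. The sum is the 1-median cost of the hub. The aspect ratio is at most $2\Delta$, and $\tau_{2\Delta}\le2\tau_\Delta$ by Lemma 3(1). Now apply Theorem 7.

For (2) ⇒ (1), take Lemma 4 with $A=4$. Alice inserts $v_s$ at time $s$ if her bit $x_s$ is 1, and nothing otherwise. The estimate at time $t_s$ reveals $x_s$, so SUM needs $\Omega(\tau)$ bits. ∎

Theorem 12 is tight for windows with $\Delta=\infty$. There one can keep a separate coreset without aging for each of the $W$ active timestamps, for a total of $\tilde O(kW)$ points. The next theorem shows that Theorem 7 is tight for other rules.

**Theorem 14.** *Let $k\ge2$ and $r\ge1$ be integers, and let $\alpha\ge1$ be a constant. There is an aging rule with horizon $\mathrm{poly}(k,r)$ and $\tau_\infty=O(r\log(kr))$ under which every $(\alpha,1)$-approximation for $k$-median on the line needs $\Omega(kr\min\{k,r\})$ bits.*

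*Proof.* Let $m=\lfloor k/2\rfloor$, $u=\min\{m,r\}$ and $N=umr$. Put $\delta=(10\alpha N)^{-2}$ and $B=\delta^{-2}$.

The first $N$ times are *data times*, indexed lexicographically by triples $(i,\ell,x)\in[u]\times[m]\times[r]$. We call $i$ the *group*. They are followed by one *control time*, and then by one *query time* for each triple.

At query time $(i,\ell,x)$, the control time has weight $\sqrt\delta\,B^{\ell+1}$. The data time $(i',\ell',x')$ has weight $G_1+G_2+G_3$, where:

- $G_1=1$ if the two triples are equal;
- $G_2=\delta$ if $i'=i$ and $\ell'\le\ell$, and $G_2=\delta^{-3}$ if $i'=i$ and $\ell'>\ell$;
- $G_3=\delta B^{\ell+1-\ell'}$ if $i'\ne i$.

All unspecified values are zero.

*The turnover.* Fix $w$. The control time contributes at most 1. For the data times, split the numerators in Definition 2 into three parts.

For $G_2$, keep only $G_2$ in the denominator. The proof of Lemma 3(2) bounds the contribution of each group by $1+4\ln(1/\delta)$.

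For $G_3$, keep only $G_3$ in the denominator. Give the data time $s=(i',\ell',x')$ the mass $w_sB^{-\ell'}$. A query removes one group and normalizes the remaining masses. A group of largest mass contributes at most 1. Every denominator is at least the total mass of the other groups, so together these also contribute at most 1.

For $G_1$, keep the full denominator. Let $t_s$ be the query time with the same triple as the data time $s$, and let $f_s$ be the contribution of $s$. If $s$ and $s'$ have different pairs $(i,\ell)$, then
$$f_sf_{s'}\le\frac1{G(t_s,s')\,G(t_{s'},s)}=\delta^2 .$$
So all $s$ with $f_s>\delta$ have the same pair $(i,\ell)$. Hence $\sum_sf_s\le r+N\delta\le r+1$.

Altogether, $\tau_\infty=O(r+u\log(1/\delta))=O(r\log(kr))$.

*The reduction.* Let $o_i=iB^{m+2}$. Alice has one bit for each triple. At data time $(i,\ell,x)$, she inserts the point $o_i+B^\ell$ if that bit is 1.

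Bob holds $(i,\ell,x)$. Put $p=o_i+B^\ell$ and $D=B^{\ell+1}$. At the control time he inserts exactly $k$ *control points*:

- the points $o_{i'}$ for $i'\ne i$, and $o_i+B^{\ell'}$ for $\ell<\ell'\le m+1$, which number at most $2m-1\le k-1$;
- distinct negative multiples of $B^{m+2}$, as needed to reach $k-1$ points;
- the point $y=o_i+B^{m+1}+1$.

The control points are at least 1 apart, and all are at distance at least $2D/3$ from $p$. Bob asks for centers at query time $(i,\ell,x)$. If the control points other than $y$ are centers, then every data item except that of his own triple costs at most $\delta D$.

Suppose the bit is 0. Using all control points as centers costs at most $N\delta D$. Consider a solution with a center within $D/3$ of $p$. Either it serves a control point from that center, or it serves two control points from one center. In both cases it costs at least $\sqrt\delta D>\alpha N\delta D$.

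Suppose the bit is 1. Replacing the center $y$ by $p$ gives cost at most $(N\delta+\sqrt\delta)D\le2\sqrt\delta D$. A solution with no center within $D/3$ of $p$ costs at least $D/3>2\alpha\sqrt\delta D$.

Thus an $(\alpha,1)$-approximation has a center within $D/3$ of $p$ exactly when the bit is 1. The INDEX bound gives $\Omega(N)$ bits. ∎

## 5 The Turnover of Log-Convex and Log-Concave Decays

In this section $\Delta=\infty$ and $G(t,s)=g(t-s)$. We begin with heavy-tailed decays.

**Theorem 15.** *Suppose $g>0$ and $\ln g$ is convex. Let $E$ be the least number of exponential functions $e_1,\dots,e_E$ such that $g/2\le\max_re_r\le g$ on $\{0,\dots,n\}$. Then $\tau=\Theta(E)$.*

*Proof.* Each fraction in Definition 2 is at most twice the sum of the corresponding fractions for $e_1,\dots,e_E$. Each exponential has turnover 1, so $\tau\le2E$.

For the converse, let $h=\ln g$. For even $x\le y$, define
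$$J(x,y)=\frac{h(x)+h(y)}2-h\Big(\frac{x+y}2\Big)=\frac12\sum_{x<a<y}\min\{a-x,\,y-a\}\,\big(h(a-1)-2h(a)+h(a+1)\big).$$
The second expression shows that $J$ is superadditive over consecutive intervals.

Let $c=(\ln2)/2$ and $x_0=0$. Let $x_{i+1}\le n$ be the least even integer above $x_i$ with $J(x_i,x_{i+1})\ge c$, for as long as one exists. Suppose the sequence ends at $x_m$.

Let $y_i=x_{i+1}-2$ for $i<m$, and let $y_m$ be the largest even integer that is at most $n$. Take a supporting line of $h$ at the midpoint of $[x_i,y_i]$. Its gaps to $h$ at the two ends are nonnegative and sum to $2J(x_i,y_i)<\ln2$. By convexity, the gap is below $\ln2$ on the whole interval. Each of the at most $m+1$ remaining integers gets its own supporting line. Hence $E\le2(m+1)$.

Now let $T=\lfloor n/2\rfloor$, $s_i=T-x_i/2$ and $t_i=T+x_i/2$. Put $w_{s_i}=g(x_i)^{-1/2}$, and let all other entries of $w$ be zero. Superadditivity gives
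$$w_{s_j}\,g(t_i-s_j)\le\sqrt{g(x_i)}\;e^{-c|i-j|},$$
with equality for $j=i$. So each $s_i$ contributes $\Omega(1)$ to $\sigma_T(w)$, and $\tau=\Omega(m+1)$. ∎

The proof also shows that $\tau=\Theta(m+1)$. For $g(a)=(1+a)^{-\gamma}$, the points $x_i$ grow geometrically, so $\tau=\Theta(\log n)$. For $g(a)=e^{-a^\gamma}$ with $0<\gamma<1$, the step from $x\ge1$ has length $\Theta(x^{1-\gamma/2})$, so $\tau=\Theta(n^{\gamma/2})$.

For window-like decays, a single bend can be expensive, because every younger item must pass through it.

**Theorem 16.** *Suppose $\ln g$ is concave, with the value $-\infty$ allowed. Let $R$ be the maximum of $\min\{x,n-x\}/\ell$ over integers $x$ and $1\le\ell\le\min\{x,n-x\}$ such that*
$$g(x)^2>4\,g(x-\ell)\,g(x+\ell).$$
*If there is no such pair, let $R=1$. Then $R/3\le\tau\le O(R\log n)$.*

*Proof.* For the lower bound, we may assume that some pair $(x,\ell)$ attains $R$. Choose $b>0$ such that $b\,g(x+\ell)$ and $b^{-1}g(x-\ell)$ are both at most $g(x)/2$. Log-concavity gives
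$$b^j\,g(x+j\ell)\le2^{-|j|}g(x)$$
whenever $0\le x+j\ell\le n$.

Let $T=\lfloor R\rfloor\ell$. For $0\le i\le\lfloor R\rfloor$, give the timestamp $i\ell$ the weight $b^{-i}$. At time $x+i\ell$, which lies in $[T,n]$, the fraction of this timestamp is at least $1/3$. Hence $\tau\ge R/3$.

For the upper bound, apply Lemma 4 with $A=2$. Losing a factor 4, assume that all $s\in S$ have the same parity, and that all $t_s$ have the same parity. Take consecutive elements $s<s'$ of $S$, and write $t=t_s$ and $t'=t_{s'}$. Multiplying their two inequalities gives
$$g(t-s)\,g(t'-s')>4\,g(t-s')\,g(t'-s).$$
If $t\ge t'$, then the two ages on the right lie between the two on the left and have the same sum. This contradicts log-concavity, so $t<t'$.

Let $\bar s$ and $\bar t$ be the midpoints of $[s,s']$ and $[t,t']$. Put $x=\bar t-\bar s$ and $\ell=(s'-s+t'-t)/2$. Both are integers, and
$$g(x)^2\ge g(t-s)\,g(t'-s')>4\,g(x-\ell)\,g(x+\ell).$$
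By the definition of $R$,
$$R\ell\ge\min\{x,n-x\}\ge\min\{\bar s,T-\bar s\}+\min\{\bar t-T,n-\bar t\}.$$

Consider the intervals $[s,s']\subseteq[0,T]$ and $[t,t']\subseteq[T,n]$. By the last inequality, at least one of them has length at least $2\phi/R$, where $\phi\ge1$ is the distance from its midpoint to the nearer end of the containing range.

As the consecutive pair varies, the intervals of each kind have disjoint interiors. So only $O(R)$ of these long intervals have $\phi$ in any one range $[2^a,2^{a+1})$. Hence $|S|=O(R\log n)$, and the bound on $\tau$ follows. ∎

For $g(a)=e^{-a^\gamma}$ with $1<\gamma\le2$, the least admissible $\ell$ at $x$ is $\Theta(x^{1-\gamma/2})$, so $R=\Theta(n^{\gamma/2})$. For $g(a)=e^{-(a/W)^2}$, it is $\Theta(W)$, so $R=\Theta(n/W)$. Together with Lemma 3, this completes Table 1.
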